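\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\soft}{\operatorname{soft}}
\newcommand{\thstar}{\theta^\star}
\newcommand{\ghat}{\widehat g}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\kktr}{\mathcal K}

\begin{document}

\begin{center}
{\large\bf A Short Proof of Sparse Convergence for\\
Byzantine-Robust Regression with Missing Covariates\par}
\vspace{.3cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small
\noindent{\it Abstract:}
We revisit the sparse convergence theorem of Wu, Liang and Shi (2026) for distributed regression with missing covariates and Byzantine workers. Their proof constructs an exact stationary point at each penalty level by a contraction argument and measures the iterates against it. We show that this construction can be omitted. One inequality for soft thresholding controls the support and the error of every iterate. The same inequality bounds the error of the returned point once its stopping residual is absorbed into the score. The proof gives the full theorem with its original constants. It needs curvature on blocks of only half the original order, and a stopping tolerance that is a fixed fraction of the penalty level.

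\vspace{6pt}
\noindent{\it Key words and phrases:} Backward error, Byzantine robustness, missing covariates, proximal homotopy, soft thresholding.
\end{quotation}

\section{Introduction}

Hospitals, sensor networks and other holders of local data often fit a common regression model by exchanging gradients with a coordinating machine. Their records may be incomplete, and some participants may be Byzantine, that is, free to send any message at all. Each problem has a standard remedy: moment correction for missing covariates (Loh and Wainwright, 2012) and trimming for corrupted gradients (Yin et al., 2018). In high dimensions, however, the corrected loss is typically indefinite, and its penalized version may have no minimizer. A guarantee must then follow the iterates and show that they remain sparse enough for the curvature to be positive.

Wu, Liang and Shi (2026, Theorem~1) give such a guarantee for a proximal homotopy method. At each penalty level they find an invariant sparse neighborhood, prove that the update is a contraction there, and obtain a fixed point. They split the error of the returned point into its distance from the fixed point and the distance of the fixed point from the truth, and they bound the two parts by different arguments.

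In the proof given here, that intermediate point never appears. We prove one estimate for one update, of the form
\[
 \text{new error}\ \le\ (1-\alpha)\,(\text{old error})+\alpha r,\qquad 0<\alpha\le1,
\]
and we prove it for every sufficiently small value of the score, the gradient at the true coefficient. With the actual score, it controls the path. A point that passes the stopping test is left unchanged by the update once its residual is subtracted from the score. With this shifted score, the old and new errors coincide, and so they are at most $r$. Termination follows from the usual decrease of the objective. The contraction estimate, the fixed-point theorem and the separate analysis of numerical error all drop out, together with the hypotheses that served only them.

Section~\ref{sec:related} reviews earlier work and the model. Section~\ref{sec:theory} states the algorithm and the theorem, and Section~\ref{sec:discussion} discusses the scope of the argument. The complete proof is in Section~\ref{sec:proofs} of the Supplementary Material below.

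\section{Related Work and Preliminaries}\label{sec:related}

\subsection{Related Work}
Xiao and Zhang (2013) prove that proximal homotopy keeps its iterates sparse for the Lasso. Wang, Liu and Zhang (2014) treat nonconvex problems, Fan et al.\ (2018) treat sequences of weighted $\ell_1$ problems, and Liu, Mao and Tu (2025) develop a distributed version with honest workers. Error bounds for approximate stationary points, in which the tolerance plays the same role as noise, are familiar in this literature. Viewing an approximate solution as an exact solution for perturbed data is classical backward error analysis (Wilkinson, 1963).

Balavoine, Rozell and Romberg (2014) and Yang et al.\ (2019) track the support of soft-thresholding iterates and their distance from the truth by induction, under restricted isometry conditions. They use a common threshold for all coordinates and have no stationarity test. Our one-step lemma is of their type. The descent argument for termination is standard (Beck and Teboulle, 2009; Nesterov, 2013), as is the comparison of a trimmed mean with the honest order statistics (Farhadkhani et al., 2022; Allouah et al., 2023).

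The algorithm and theorem studied here are due to Wu, Liang and Shi (2026), whose proof is the only earlier one we know. We retain their score decomposition, their set of weakly penalized coordinates, their idea of counting active coordinates through the sparse spectrum, and their induction over levels and rounds. Our contribution is to derive sparsity, invariance and final accuracy from a single one-step lemma.

\subsection{Model and Attacks}
There are $m$ nodes. A fixed set $\cH$ of $m_{\rm H}$ nodes is honest and includes the master, node~1. The other $m_{\rm B}=m-m_{\rm H}$ nodes may send arbitrary vectors, chosen with knowledge of the data and of all past messages. Honest data follow $Y=X^\top\thstar+\varepsilon$, where $\thstar\in\mathbb R^p$ has support $\cS$ and $|\cS|\le s$ for an integer $s\ge1$. Covariates are missing completely at random, each being observed with known probability $q>0$.

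\subsection{Missingness Correction}
Honest node $j$ has responses $Y_j\in\mathbb R^{n_j}$ and a design $Z_j\in\mathbb R^{n_j\times p}$ with zeros in the missing positions. Its corrected moments and gradient are
\[
 \Gamma_j=\frac{Z_j^\top Z_j-(1-q)\diag(Z_j^\top Z_j)}{n_jq^2},\qquad
 \gamma_j=\frac{Z_j^\top Y_j}{n_jq},\qquad g_j(x)=\Gamma_jx-\gamma_j.
\]
Let $g_\cH$ and $\Gamma_\cH$ be the equally weighted averages over $\cH$. The argument below is deterministic, and from these formulas it uses only that $g_j$ is affine with symmetric matrix $\Gamma_j$.

\section{Algorithm and Theory}\label{sec:theory}

\subsection{Robust Surrogate}
In round $t$ the master sends out $u=\theta_{t-1}$, and each honest node reports $g_j(u)$. In every coordinate, the master discards the $b$ smallest and $b$ largest of the $m$ reports and averages the remainder. The result $\ghat(u)$ defines the surrogate
\[
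 \ell_u(x)=\tfrac12x^\top\Gamma_1x-\{\Gamma_1u-\ghat(u)\}^\top x.
\]
We call $v=\nabla\ell_u(\thstar)$ the score, so that $\nabla\ell_u(x)=\Gamma_1(x-\thstar)+v$. Since $g_\cH(u)=g_\cH(\thstar)+\Gamma_\cH(u-\thstar)$,
\begin{equation}\label{eq:score}
 v=g_\cH(\thstar)+\{\ghat(u)-g_\cH(u)\}+(\Gamma_\cH-\Gamma_1)(u-\thstar).
\end{equation}

\subsection{Iterative Updates}\label{sec:policy}
The bound-based policy of Wu, Liang and Shi (2026) has inputs $s$, $A>0$, $B\ge0$, $R_0\ge0$, $0<\kappa\le M$ and $\eta\in[1/2,1)$. Its support bound is
\begin{equation}\label{eq:K}
 K=2s+\left\lceil(32/3)^2(M/\kappa-1)^2s\right\rceil.
\end{equation}
With $R=R_{t-1}$, the last and first penalty levels of round $t$ are
\begin{equation}\label{eq:levels}
 \lambda_t=8(A+BR),\qquad
 \Lambda_t=\max\{\lambda_t,\ R/(c_h\sqrt s),\ \kappa R/(2\sqrt s)\}.
\end{equation}
The constant $c_h$ and the relative weights $h_l$ come from either SCAD (Fan and Li, 2001) or MCP (Zhang, 2010):
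\begin{align*}
 \text{SCAD, }a>2:&\quad h_l=\min\{1,(a-|u_l|/\Lambda_t)_+/(a-1)\},& c_h&=(a+1)/2;\\
 \text{MCP, }a>1:&\quad h_l=\{1-|u_l|/(a\Lambda_t)\}_+,& c_h&=a/2.
\end{align*}
These weights stay fixed during the round. For both penalties,
\begin{equation}\label{eq:weights}
 0\le h_l\le1,\qquad\text{and}\qquad h_l\ge1/2\ \text{ if }\ |u_l|\le c_h\Lambda_t.
\end{equation}

The round begins with $x=u$ and $\lambda=\Lambda_t$. At level $\lambda$, the master sets $w=\lambda h$ and repeats the update
\begin{equation}\label{eq:update}
 x^+=\soft_{w/M}\{x-\nabla\ell_u(x)/M\},\qquad
 [\soft_w(z)]_l=\operatorname{sgn}(z_l)(|z_l|-w_l)_+,
\end{equation}
until the Karush--Kuhn--Tucker (KKT) residual satisfies
\begin{equation}\label{eq:tol}
 \kktr_w(x):=\min_{\xi\in\partial\norm{x}_1}\norm{\nabla\ell_u(x)+w\odot\xi}_\infty\le\epsilon_\lambda.
\end{equation}
Here $\odot$ is the coordinatewise product and $0<\epsilon_\lambda\le\min\{\lambda/26,(\lambda/4)\sqrt{s/(2K)}\}$. If $\lambda>\lambda_t$, the endpoint starts the next level, $\max\{\lambda_t,\eta\lambda\}$. If $\lambda=\lambda_t$, the endpoint is returned as $\theta_t$, and $R_t=2\sqrt s\lambda_t/\kappa$.

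\subsection{Sparse Convergence}
For fixed $a_H,\tau,d\ge0$, let $\mathcal E$ be the event that
\[
 \norm{g_\cH(\thstar)}_\infty\le a_H,\quad
 \norm{g_j(\thstar)-g_\cH(\thstar)}_\infty\le\tau,\quad
 \norm{(\Gamma_j-\Gamma_\cH)e}_\infty\le d\norm e_2
\]
for all $j\in\cH$ and all $e$ with $\norm e_0\le K+s$. Put $\omega=3b/(m-2b)$, and take $A=a_H+\omega\tau$ and $B=(1+\omega)d$. Apart from its last sentence, the following is Theorem~1 of Wu, Liang and Shi (2026).

\begin{theorem}[Sparse convergence]\label{thm:main}
Suppose that $\mathcal E$ holds, $m_{\rm B}\le b<m/2$, $A>0$ and $\rho=16\sqrt sB/\kappa<1$. Suppose also that the eigenvalues of all principal submatrices of $\Gamma_1$ of order at most $\min(4K,p)$ lie in $[\kappa,M]$. Start the policy of Section~\ref{sec:policy} at any $\theta_0$ with $\norm{\theta_0}_0\le K$ and $\norm{\theta_0-\thstar}_2\le R_0$. Then the following hold in every round, whatever the Byzantine nodes report.
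\begin{enumerate}
\item[(i)] All inner iterates are $K$-sparse. The round has finitely many levels, and each level meets~\eqref{eq:tol} after finitely many updates.
\item[(ii)] The radii obey $R_t=16\sqrt s(A+BR_{t-1})/\kappa$, and
\[
 \norm{\theta_t-\thstar}_2\le R_t=\rho^tR_0+\frac{16\sqrt sA}{\kappa(1-\rho)}(1-\rho^t).
\]
\end{enumerate}
Both conclusions remain true with $2K$ in place of $4K$, with any tolerances $0<\epsilon_\lambda\le\lambda/24$, and with any $\omega\ge b/(m-2b)$.
\end{theorem}

The first two relaxations reflect the steps that have been removed. Order $4K$ arises in a contraction estimate, which involves the supports of two inputs and two outputs; we handle one input and one output. The factor $\sqrt{s/(2K)}$ in the tolerance arises in bounding the distance to an exact stationary point, which we never do.

\section{Discussion}\label{sec:discussion}
The relaxed hypotheses cover cases that the original ones do not. For $M\ge2\kappa$ and $p\ge4K$, the matrix $MI-(M-\kappa)\mathbf 1\mathbf 1^\top/(2K)$ meets the curvature condition at order $2K$, while its blocks of order $4K$ have the eigenvalue $2\kappa-M\le0$. For large $M/\kappa$, the original tolerance is at most of order $\lambda\kappa/M$, whereas $\lambda/24$ suffices.

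The contraction argument of Wu, Liang and Shi (2026) also shows, under their order-$4K$ condition, that the inner iterates converge geometrically to a locally unique stationary point. That auxiliary fact is not part of Theorem~\ref{thm:main}, and we neither use nor reprove it. Their concentration bounds for $\mathcal E$ are likewise a separate matter and can be combined with the theorem as before.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\large\bf Supplementary Material}\end{center}

\section{Guide and Notation}
Table~\ref{tab:compare} compares the two proofs at a fixed penalty level.

\begin{table}[h]
\centering\small
\caption{Steps in the analysis of one penalty level.}\label{tab:compare}
\vspace{4pt}
\begin{tabular}{>{\raggedright\arraybackslash}p{.19\textwidth}>{\raggedright\arraybackslash}p{.41\textwidth}>{\raggedright\arraybackslash}p{.29\textwidth}}
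\toprule
Step & Wu, Liang and Shi (2026) & Present proof\\\midrule
Support and radius & A count, then a comparison with the update of $\thstar$ & Lemma~\ref{lem:step}\\[3pt]
Exact stationary point & Contraction, completeness, fixed-point theorem and an error bound & Not needed\\[3pt]
Returned point & Subgradient monotonicity against the exact point & Lemma~\ref{lem:step} again\\[3pt]
Termination & Contraction rate and a rowwise spectral bound & Decrease of the objective\\\bottomrule
\end{tabular}
\end{table}

We work throughout under the relaxed hypotheses in the last sentence of Theorem~\ref{thm:main}, which the original hypotheses imply. For $\lambda>0$, put
\[
 r_\lambda=\frac{5\sqrt s\,\lambda}{3\kappa},
\]
and call $x$ \emph{admissible at level $\lambda$} if $\norm x_0\le K$ and $\norm{x-\thstar}_2\le2r_\lambda$. The definition of soft thresholding, read coordinate by coordinate, says that
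\begin{equation}\label{eq:prox}
 x'=\soft_{w/M}(z)\iff z=x'+w\odot\xi/M\ \text{ for some }\xi\in\partial\norm{x'}_1.
\end{equation}

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Score Bound}
\begin{lemma}[Score]\label{lem:score}
On $\mathcal E$, if $\norm u_0\le K$, then $\norm{\nabla\ell_u(\thstar)}_\infty\le A+B\norm{u-\thstar}_2$ for all Byzantine reports.
\end{lemma}
\begin{proof}
Fix a coordinate and subtract the honest mean from all reports. The honest values $z_1\le\dots\le z_{m_{\rm H}}$ then sum to zero, so their initial partial sums are nonpositive. On $\mathcal E$ they satisfy $|z_i|\le D:=\tau+d\norm{u-\thstar}_2$. For $i\le m-b\le m_{\rm H}$, the $i$th smallest of all reports is at most $z_i$. The retained reports therefore sum to at most
\[
 \sum_{i=b+1}^{m-b}z_i\le-\sum_{i=1}^bz_i\le bD.
\]
Reversing signs gives the lower bound $-bD$. Thus $\norm{\ghat(u)-g_\cH(u)}_\infty\le\omega D$, and \eqref{eq:score} bounds the score by $a_H+\omega D+d\norm{u-\thstar}_2=A+B\norm{u-\thstar}_2$.
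\end{proof}

\subsection{Sparse Path}\label{sec:path}
In this subsection, fix $\lambda>0$, weights $w\in[0,\lambda]^p$ and an index set $E$ such that
\begin{equation}\label{eq:E}
 \cS\subseteq E,\qquad |E|<2s,\qquad w_l\ge\lambda/2\ \text{ for }l\notin E.
\end{equation}

\begin{lemma}[One update]\label{lem:step}
Let $x$ be admissible, and let $v$ be any vector with $\norm v_\infty\le\lambda/6$. Then $x^+=\soft_{w/M}[x-\{\Gamma_1(x-\thstar)+v\}/M]$ is admissible, and
\begin{equation}\label{eq:step}
 M\norm{x^+-\thstar}_2\le(M-\kappa)\norm{x-\thstar}_2+\kappa r_\lambda.
\end{equation}
\end{lemma}
\begin{proof}
Put $y=(MI-\Gamma_1)(x-\thstar)$, so that $Mx^+=\soft_w(M\thstar+y-v)$. Thresholding moves each coordinate by at most $\lambda$, and outside $E$ we have $\thstar_l=0$ and $w_l\ge\lambda/2$. Hence
\begin{equation}\label{eq:coord}
 M|x_l^+-\thstar_l|\le
 \begin{cases}
 |y_l|+7\lambda/6,&l\in E,\\
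 (|y_l|-\lambda/3)_+,&l\notin E.
 \end{cases}
\end{equation}
Let $V$ be a largest set with $E\subseteq V\subseteq E\cup\supp(x^+)$ and $|V|\le K$. The set $V\cup\supp(x)$ supports $x-\thstar$ and has at most $2K$ elements, so the corresponding block of $MI-\Gamma_1$ has norm at most $M-\kappa$. Therefore
\begin{equation}\label{eq:y}
 \norm{y_V}_2\le(M-\kappa)\norm{x-\thstar}_2\le2(M-\kappa)r_\lambda.
\end{equation}
By~\eqref{eq:coord}, $|y_l|>\lambda/3$ on $V\setminus E$, so
\[
 |V\setminus E|\le9\norm{y_V}_2^2/\lambda^2\le100(M/\kappa-1)^2s\le K-2s.
\]
Thus $|V|<K$, and maximality forces $V=E\cup\supp(x^+)$. In particular, $x^+$ is $K$-sparse and $V$ supports $x^+-\thstar$. Taking Euclidean norms over $V$ in~\eqref{eq:coord} gives
\[
 M\norm{x^+-\thstar}_2\le\norm{y_V}_2+\tfrac76\lambda\sqrt{2s}\le\norm{y_V}_2+\kappa r_\lambda,
\]
because $7\sqrt2<10$. With~\eqref{eq:y}, this proves~\eqref{eq:step} and $\norm{x^+-\thstar}_2\le2r_\lambda$.
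\end{proof}

\begin{lemma}[One level]\label{lem:level}
Suppose that $v=\nabla\ell_u(\thstar)$ satisfies $\norm v_\infty\le\lambda/8$. From an admissible start, the iteration~\eqref{eq:update} stays admissible and meets~\eqref{eq:tol} after finitely many updates, at a point within $r_\lambda$ of $\thstar$.
\end{lemma}
\begin{proof}
All iterates are admissible by Lemma~\ref{lem:step}.

\emph{Accuracy.} Let an iterate $x$ satisfy~\eqref{eq:tol}, with residual $\zeta=\nabla\ell_u(x)+w\odot\xi$, where $\xi\in\partial\norm x_1$ and $\norm\zeta_\infty\le\lambda/24$. Since $1/8+1/24=1/6$, Lemma~\ref{lem:step} applies with $v-\zeta$ in place of $v$. For this score, $x^+=\soft_{w/M}(x+w\odot\xi/M)=x$ by~\eqref{eq:prox}. So~\eqref{eq:step} reduces to $\norm{x-\thstar}_2\le r_\lambda$.

\emph{Termination.} Let $F(x)=\ell_u(x)+\sum_lw_l|x_l|$, and let $\delta=x^+-x$ be a step of~\eqref{eq:update}. By~\eqref{eq:prox}, $\nabla\ell_u(x)+w\odot\xi=-M\delta$ for some $\xi\in\partial\norm{x^+}_1$. Since $|x_l^+|-|x_l|\le\xi_l\delta_l$ and $\norm\delta_0\le2K$,
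\[
 F(x^+)-F(x)\le-M\norm\delta_2^2+\tfrac12\delta^\top\Gamma_1\delta\le-\tfrac M2\norm\delta_2^2.
\]
The admissible set is bounded, so $F$ is bounded below on it. If the level never stopped, the steps would therefore tend to zero. Then $\kktr_w(x^+)\le\norm{(\Gamma_1-MI)\delta}_\infty$ would fall below $\epsilon_\lambda$, a contradiction.
\end{proof}

\subsection{Outer Recursion}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume inductively that $u=\theta_{t-1}$ is $K$-sparse and $\norm{u-\thstar}_2\le R=R_{t-1}$. Round $t$ has finitely many levels, because $\eta<1$ and $\lambda_t\ge8A>0$. At each level $\lambda\ge\lambda_t$, Lemma~\ref{lem:score} bounds the score by $A+BR\le\lambda/8$.

Let $E=\cS\cup\{l:|u_l|>c_h\Lambda_t\}$. If $E\setminus\cS$ had $s$ or more elements, \eqref{eq:levels} would give $\norm{u-\thstar}_2>\sqrt s\,c_h\Lambda_t\ge R$. Hence $|E|<2s$, and by~\eqref{eq:weights} condition~\eqref{eq:E} holds at every level.

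The point $u$ is admissible at the first level, since $R\le2\sqrt s\Lambda_t/\kappa\le2r_{\Lambda_t}$. By Lemma~\ref{lem:level}, a level $\lambda$ with an admissible start has $K$-sparse iterates and stops within $r_\lambda$ of $\thstar$. The next level $\lambda'$ is at least $\lambda/2$, so $r_\lambda\le2r_{\lambda'}$ and its start is admissible too. This proves~(i) for round $t$. The last level returns a $K$-sparse $\theta_t$ with
\[
 \norm{\theta_t-\thstar}_2\le r_{\lambda_t}\le\frac{2\sqrt s\lambda_t}{\kappa}=R_t=\rho R_{t-1}+\frac{16\sqrt sA}{\kappa}.
\]
This closes the induction, and solving the recursion gives~(ii). The Byzantine reports entered only through Lemma~\ref{lem:score}, which holds on $\mathcal E$ for all of them, so adaptive attacks are covered in every round.
\end{proof}

\section*{References}
\begingroup\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{2pt}\setlength{\parsep}{0pt}}
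\item Allouah, Y., Farhadkhani, S., Guerraoui, R., Gupta, N., Pinot, R. and Stephan, J. (2023). Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. arXiv:2302.01772.
\item Balavoine, A., Rozell, C. J. and Romberg, J. (2014). Discrete and continuous-time soft-thresholding with dynamic inputs. arXiv:1405.1361.
\item Beck, A. and Teboulle, M. (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. {\it SIAM J. Imaging Sci.} {\bf 2}, 183--202.
\item Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. {\it J. Amer. Statist. Assoc.} {\bf 96}, 1348--1360.
\item Fan, J., Liu, H., Sun, Q. and Zhang, T. (2018). I-LAMM for sparse learning: Simultaneous control of algorithmic complexity and statistical error. {\it Ann. Statist.} {\bf 46}, 814--841.
\item Farhadkhani, S., Guerraoui, R., Gupta, N., Pinot, R. and Stephan, J. (2022). Byzantine machine learning made easy by resilient averaging of momentums. arXiv:2205.12173.
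\item Liu, W., Mao, X. and Tu, J. (2025). Communication-efficient distributed sparse learning with oracle property and geometric convergence. {\it J. Amer. Statist. Assoc.} doi:10.1080/01621459.2025.2479237.
\item Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. {\it Ann. Statist.} {\bf 40}, 1637--1664.
\item Nesterov, Y. (2013). Gradient methods for minimizing composite functions. {\it Math. Program.} {\bf 140}, 125--161.
\item Wang, Z., Liu, H. and Zhang, T. (2014). Optimal computational and statistical rates of convergence for sparse nonconvex learning problems. {\it Ann. Statist.} {\bf 42}, 2164--2201.
\item Wilkinson, J. H. (1963). {\it Rounding Errors in Algebraic Processes}. Prentice-Hall.
\item Wu, X., Liang, R. and Shi, J. Q. (2026). Byzantine-robust sparse regression with missing covariates. arXiv:2610.35321.
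\item Xiao, L. and Zhang, T. (2013). A proximal-gradient homotopy method for the sparse least-squares problem. {\it SIAM J. Optim.} {\bf 23}, 1062--1091.
\item Yang, T., Zhang, L., Jin, R., Zhu, S. and Zhou, Z.-H. (2019). A simple homotopy proximal mapping algorithm for compressive sensing. {\it Machine Learning}. arXiv:1412.1205.
\item Yin, D., Chen, Y., Ramchandran, K. and Bartlett, P. (2018). Byzantine-robust distributed learning: Towards optimal statistical rates. In {\it Proceedings of the 35th International Conference on Machine Learning}, 5650--5659.
\item Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. {\it Ann. Statist.} {\bf 38}, 894--942.
\end{list}
\endgroup

\end{document}
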